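# Never Twice on One List: The Price of Repetition-Free Ranking in Multi-Agent Information Asymmetric Cascading Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multi-agent cascading bandit of Guo et al. (2025), each of $M$ players supplies one coordinate of every item in a list of length $K$. Players who disagree can therefore display the same joint item twice. We ask what it costs to rule this out. When actions are hidden and clicks are private, we characterize the largest fraction of the optimal clicks that a team can guarantee without ever repeating an item. If every player has at least $K$ items and $M$ is fixed, this fraction is

$$(1+o(1))\left(\frac{(M-1)\ln\ln K}{\ln K}\right)^{M-1}\qquad (K\to\infty).$$

For $M\ge\binom K2$ it is exactly $\frac1K+\frac{K-1}{2M}$. Our algorithm `mCascadeDistinct` attains the optimal fraction up to an additive $O(\sqrt{T\log T})$. If a repetition is tolerated with total probability $\delta\le 1/T$, the minimax regret against the unrestricted optimum is $\Theta(\min\{T,\sqrt{T\log(1/\delta)}\})$. Under either asymmetry alone, the guaranteed fraction is one.

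**Keywords:** Multi-Armed Bandit, Cascading, Multiplayer, Information Asymmetry, Zero-Error Coordination

## 1 Introduction

A cascading bandit learner shows a list to a user, who clicks the first attractive entry (Kveton et al., 2015). Guo et al. (2025) divide the construction of this list among several players. One player might choose the titles and another the thumbnails, and the user responds to the resulting *joint items*. Following Chang et al. (2022), they study hidden actions (Problem A), private clicks (Problem B), and both together (Problem C).

This model permits an accident that a single learner never faces. Suppose the first player believes that the best list is $((1,1),(1,2))$, while the second believes that it is $((1,1),(2,1))$. Each then submits its item 1 in both positions, and the user sees $(1,1)$ twice. Guo et al. point out that such lists are at odds with the intended applications and are hard to avoid. Their reward function discourages repetitions, but their algorithm for Problem C can still produce them.

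Can the players keep the promise that every single-agent ranker keeps, and never show a duplicate? They can if one player always submits $K$ different items, but then the team cannot show several good joint items that share this player's coordinate. The question is how many clicks the best arrangement loses.

**Our contribution.** We answer this question for arbitrary protocols, including those that use shared randomness or signal through clicks.

- **An exact characterization.** In Problem C, a protocol that never repeats an item must make one player responsible for each pair of positions, and this assignment cannot depend on any click. The best guaranteed fraction of clicks is therefore the value $\rho$ of a finite linear program. See Theorem 3 and Algorithm 1.
- **The value of $\rho$.** We find its asymptotics, including the leading constant, for every fixed number of players. We determine it within a factor $2^{O(M)}$ for $M=O(\log K)$, and exactly for $M\ge\binom K2$. See Theorem 4.
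- **Rare repetitions.** We find the minimax regret when repetitions have total probability at most $\delta\le 1/T$, with no logarithmic gap in $T$ or $\delta$. See Theorem 5.

**Related Works.** Later work on information asymmetry treats multiple clicks (Wang et al., 2026), Bernoulli rewards (Nguyen et al., 2026) and Markov decision processes (Xu et al., 2026). Their Problem C guarantees either require a gap at the optimum or have order $T^{2/3}$, and none excludes repetitions. For a single learner, the minimax regret of cascading bandits is known up to logarithms (Vial et al., 2022).

The closest question is that of Bubeck and Budzinski (2020) and Bubeck et al. (2021), whose players avoid pulling the same arm with high probability and have regret $O(\sqrt{T\log T})$. The former paper also proves a matching lower bound in a full-information variant. A collision there involves two players. A repetition here involves two positions, and any one player can prevent it. This difference creates the combinatorial problem that we solve.

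Several of our tools are borrowed. Lemma 7 is a rectangle argument of the kind used in communication complexity (Yao, 1979). Our construction is inspired by universal trees (Czerwiński et al., 2019), although it embeds only a random part of each tree, and our converse must cover assignments that do not come from trees. The converse starts from the product-colouring inequality (Nordhaus and Gaddum, 1956). The algorithm combines phased elimination (Auer and Ortner, 2010), signalling through rewards (Boursier and Perchet, 2019; Pacchiano et al., 2023), rotating speakers (Berman et al., 1989), and the transmission of estimates by their residues (Davies et al., 2021).

## 2 Preliminaries and Problem Statements

### 2.1 Multi-Agent Cascading Bandits

There are $M\ge2$ players, each with item set $[L]=\{1,\dots,L\}$. The set of joint items is $E=[L]^M$. We write $N=L^M$ and assume $2\le K\le N$. In each round, player $i$ submits a *list* $x^i\in[L]^K$, whose entries need not be distinct. The user sees the *ranking* $A=(a_1,\dots,a_K)$, where $a_k=(x^1_k,\dots,x^M_k)$. A *repetition* occurs if $a_k=a_l$ for some $k\ne l$.

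An instance is a vector $w\in[0,1]^E$. A user finds each joint item $e$ attractive independently with probability $w(e)$, using one draw for all copies of $e$. The *click* is the first attractive position, or $\infty$ if there is none. The expected reward and its maximum are

$$f(A,w)=1-\prod_{e\in A}(1-w(e)),\qquad f^*(w)=\max_A f(A,w),$$

where each distinct item appears once in the product.

Unless stated otherwise, we work in **Problem C**. Each player observes the click of its own independent user and does not see the other lists. A *protocol* specifies each player's list as a function of its own past clicks and a shared random seed $\omega$. Private randomness is a special case, and the protocol may depend on the horizon $T$. In **Problem A** all players instead observe the same click. In **Problem B** the clicks are private but the ranking is observed.

### 2.2 Repetition-Free Play

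**Definition 1** *A protocol is $\delta$-safe if, on every instance, the probability of any repetition in rounds $1,\dots,T$ is at most $\delta$. A $0$-safe protocol is called repetition-free.*

For $\alpha\in[0,1]$, the $\alpha$-regret is

$$R_T^\alpha(w)=\alpha Tf^*(w)-\mathbb E\sum_{t=1}^Tf(A_t,w).$$

The usual regret is $R_T=R_T^1$. We seek the largest $\alpha$ for which repetition-free protocols can have sublinear $\alpha$-regret.

A *chart* $\chi$ assigns a player to every unordered pair of positions. A list $x$ of player $i$ *obeys* $\chi$ if $x_k\ne x_l$ whenever $\chi(k,l)=i$. Let $F(\chi)$ be the set of rankings in which all lists obey $\chi$. These rankings have no repetition, and each player can check its own obligation alone. We consider only charts with $F(\chi)\neq\emptyset$.

**Definition 2** *Let $\rho=\rho(K,L,M)$ be the largest number for which some distribution $\mu$ on charts has the following property. For every set $S\subseteq E$ of size $K$, there is a random pair $(\chi,A)$ with $\chi\sim\mu$, $A\in F(\chi)$, and $\mathbb P(e\in A)\ge\rho$ for all $e\in S$.*

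This is a finite linear program, so the maximum is attained. Note that $\mu$ is chosen before $S$.

## 3 Main Results and Algorithms

### 3.1 The Optimal Fraction of Clicks

**Theorem 3** *In Problem C:*

*(a) For every repetition-free protocol, every $T$ and every $\alpha\in(\rho,1]$, some instance has $R^\alpha_T(w)\ge(\alpha-\rho)^2T/2$.*

*(b) In exact mode,* `mCascadeDistinct` *is repetition-free, and on every instance*

$$R^\rho_T(w)\le 600\,KMN^3\sqrt{T\lceil\ln(MT^2)\rceil}.$$

The algorithm learns the best member of a family $\mathcal F$ of rankings. To *probe* an item $c\in[L]$, a player submits a predetermined list that starts with $c$. There are two modes.

- **Exact mode.** Before play, draw $\chi$ from an optimal $\mu$. Put $\mathcal F=F(\chi)$ and $\delta=1/T$. Probe lists obey $\chi$. Such lists exist because permuting the symbols of a list preserves obedience.
- **Tolerant mode**, for $L\ge K$ and $0<\delta\le1/T$. The family $\mathcal F$ consists of all rankings without repetition. Probe lists have $K$ distinct entries.

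Put $\lambda=\lceil\ln(MT/\delta)\rceil$ and $\varepsilon_s=2^{-s}$. Time is divided into blocks according to a fixed schedule. A block of *scale* $s$ lasts $\lambda4^s$ rounds, during which each player keeps its list constant. A player's *reading* is the fraction of these rounds in which it sees a click at position 1.

Each player maintains a set $\mathcal A\subseteq\mathcal F$ of active rankings. To *idle* is to submit one's own part of the first active ranking. Throughout, "first" refers to orders agreed before play.

---

**Algorithm 1:** `mCascadeDistinct`, for player $i$

Initialize $\mathcal A=\mathcal F$ and $\sigma_i=\infty$. Whenever told to probe in a block of scale $s>\sigma_i+1$, idle instead. Run phases $p=1,2,\dots$ until round $T$.

1. **Calibrate.** For each $e\in E$, probe $e^i$ for one block of scale $p$, and call the reading $c_p(e)$. If $\sigma_i=\infty$ and $\max c_p-\min c_p\ge8M\varepsilon_p$, set $\sigma_i=p$.

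2. **Sample.** For each $(e,k)\in E\times[K]$, use one block of scale $p$. Take the first active ranking with $e$ in position $k$, or the first active ranking if there is no such ranking. Submit your part, rotated cyclically so that position $k$ comes first.

   If $e$ occurs in an active ranking, let $v(e)=\lfloor r/\varepsilon_p\rfloor$, where $r$ is the reading from the first block $(e,k)$ that put $e$ on top. Otherwise let $v(e)=0$. Your *message* consists of $v$ and the flag $\mathbb 1\{\sigma_i<p\}$.

3. **Agree.** Players $j=1,\dots,M$ speak in turn. The speaker encodes its current flag and $v\bmod 8$ in $3N+1$ bits. Use one block of scale $s$ for each $s\le p$, each bit, and each pair $e<e'$ differing only in coordinate $j$. In this block probe $e^i$, except that the speaker probes $(e')^j$ if the bit is 1.

   You *hear* $j\ne i$ if $\sigma_i\le p$ and some such pair has $|c_{\sigma_i}(e)-c_{\sigma_i}(e')|>4\varepsilon_{\sigma_i}$. In that case use the first such pair at scale $\sigma_i$. Decode each bit according to which of the two calibration values is nearer to the reading. Adopt the decoded flag, and move each $v(e)$ to a nearest integer with the decoded residue.

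4. **Eliminate.** If your flag is 1, delete every $A\in\mathcal A$ with
$$f(A,\varepsilon_pv)<\max_{A'\in\mathcal A}f(A',\varepsilon_pv)-4K\varepsilon_p.$$

---

Calibration finds the scale at which the players can affect one another's readings. If that scale is fine, signalling is slow, but then all rankings without repetition are nearly equally good. The proofs are in Sections 4.1 and 4.4.

### 3.2 The Value of the Fraction

**Theorem 4** *Let $L\ge K$ and $\kappa=\ln K/(M-1)$.*

*(a) For fixed $M$, as $K\to\infty$,*

$$\rho=(1+o(1))\left(\frac{(M-1)\ln\ln K}{\ln K}\right)^{M-1}.$$

*(b) If $\kappa\ge16$, then*

$$\left(\frac{\ln\kappa}{8\kappa}\right)^{M-1}\le\rho\le\left(\frac{42\ln\kappa}{\kappa}\right)^{M-1}.$$

*If $\kappa\le1000$, then $1/K\le\rho\le3K^{-1/1000}$.*

*(c) If $M\ge\binom K2$, then $\rho=\frac1K+\frac{K-1}{2M}$.*

*The lower bounds in (a) and (b) hold for every $L$ with $L^M\ge K$.*

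Here is the intuition for (a). The difficult sets $S$ are boxes of volume $K$. The logarithms of their side lengths range over an $(M-1)$-dimensional simplex of size $\ln K$. To display a fraction $\rho$ of a box, the team may shrink its sides by a total factor $1/\rho$. One position can thus serve a smaller simplex of shapes, of size $\ln(1/\rho)$. This suggests $\rho\approx(\ln(1/\rho)/\ln K)^{M-1}$, which leads to (a). Section 4.2 achieves this value for all sets $S$, and Section 4.3 shows that no distribution on charts does better.

### 3.3 Relaxing the Requirement or the Asymmetry

**Theorem 5** *Let $L\ge K$. In Problem C:*

*(a) For $0<\delta\le1/64$, every $\delta$-safe protocol has an instance with*

$$R_T(w)\ge\frac1{24K}\min\left\{T,\sqrt{\frac{T\ln(1/\delta)}{32M}}\right\}.$$

*(b) For $0<\delta\le1/T$,* `mCascadeDistinct` *in tolerant mode is deterministic and $\delta$-safe, and on every instance*

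$$R_T(w)\le600\,KMN^3\sqrt{T\lceil\ln(MT/\delta)\rceil}.$$

For fixed $K,L,M$ and $\delta\le\min\{1/T,1/64\}$, the minimax regret is therefore $\Theta(\min\{T,\sqrt{T\ln(1/\delta)}\})$. It is sublinear exactly when $\ln(1/\delta)=o(T)$. The proofs are in Sections 4.4 and 4.5.

**Remark 6** *The loss in Theorem 3 needs both asymmetries. In Problem A, all players can simulate the same single-agent algorithm, as in Guo et al. (2025). In Problem B, let $\mathcal F$ consist of all rankings without repetition and run only Steps 2 and 4, always with flag 1 and player 1's vector $v$. Player 1 announces $v$ in $N(p+1)$ rounds. In these rounds the team plays a fixed member of $\mathcal F$, except that player 1 shifts all its symbols cyclically to indicate a 1. No repetition can occur, and the elimination analysis of Section 4.4 gives regret $O(\sqrt{T\log T})$ for fixed $K,L,M$.*

## 4 Regret Analysis

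### 4.1 From Protocols to Charts

**Lemma 7** *Fix a repetition-free protocol. For almost every seed $\omega$ and every $t\le T$, there is a chart $\chi_t(\omega)$ such that $A_t\in F(\chi_t(\omega))$ for all click histories.*

**Proof** Consider the instance $w\equiv1/2$. For almost every $\omega$, the conditional probability of a repetition is zero. Fix such an $\omega$.

We claim that every $M$-tuple of click histories of length $t-1$ has positive probability. This is trivial for $t=1$. If it holds for $t$, then no tuple produces a repetition in round $t$. On a ranking without repetition, all $(K+1)^M$ click vectors have positive probability, so the claim holds for $t+1$.

Now fix $t$ and positions $k\ne l$. Suppose every player had some history under which its entries at $k$ and $l$ coincide. The tuple of these histories would produce a repetition. So some player separates $k$ and $l$ under all of its histories. Let $\chi_t(\omega)$ assign the pair to the least such player. ■

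The conclusion concerns the protocol as a function of histories, so the same charts apply on every instance.

**Proof (Theorem 3(a))** Let $\mu$ be the law of $\chi_t(\omega)$ for uniform $t\in[T]$. By Definition 2, there is a $K$-set $S$ such that every admissible pair $(\chi,A)$ with $\chi\sim\mu$ has $\min_{e\in S}\mathbb P(e\in A)\le\rho$. The attainable vectors of inclusion probabilities form a compact convex set. The minimax theorem therefore gives a probability vector $\xi$ on $S$ with

$$\mathbb E_{\chi\sim\mu}\max_{A\in F(\chi)}\sum_{e\in A}\xi(e)\le\rho.$$

Take $w=\eta\xi$ with $\eta=\alpha-\rho$. Since $f(A,w)\le\sum_{e\in A}w(e)$, the expected total reward is at most $\rho\eta T$. On the other hand, $f^*(w)\ge1-\exp(-\eta)\ge\eta-\eta^2/2$. Hence

$$R^\alpha_T(w)\ge T(\alpha\eta-\eta^2/2-\rho\eta)=T\eta^2/2.\qquad■$$

Taking $\eta=1$ instead gives an instance whose optimal click rate exceeds $0.63$, while the protocol's is at most $\rho$. The loss is thus not confined to instances with rare clicks.

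### 4.2 Constructing Charts

Write $d=M-1$ and $\ell=\ln K$. For distinct $e,e'\in E$, let $\operatorname{fd}(e,e')$ be the first coordinate in which they differ. The next lemma reduces arbitrary sets to boxes.

**Lemma 8** *Let $\pi:\mathbb N^M\to[0,1]$ be nonincreasing in each coordinate, with $\sum_y\pi(y)\le K$. Then*

$$\rho\ge\min_b\frac1K\sum_{y\in[b_1]\times\dots\times[b_M]}\pi(y),$$

*where $b$ ranges over positive integer vectors with $2^{-M}K\le\prod_ib_i\le K$.*

**Proof** *The chart.* Increase the values of $\pi$ on $E$, keeping them at most 1, until they sum to $K$. Any such vector is a convex combination of indicators of $K$-sets. So there is a random set $Y=\{y_1,\dots,y_K\}\subseteq E$ with $\mathbb P(y\in Y)\ge\pi(y)$ for all $y\in E$. Put $\chi(k,l)=\operatorname{fd}(y_k,y_l)$. This chart does not depend on $S$.

*The relabelling.* Fix a $K$-set $S$. Let $z$ be a prefix, of length less than $M$, of a member of $S$. Among the members of $S$ with prefix $z$, let $p_c$ be the fraction whose next symbol is $c$. Form the matrix with rows $\{c:p_c>0\}$, columns $j\in[K]$, and entries

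$$p_c\,\mathbb 1\{j\le\lfloor1/p_c\rfloor\}.$$

Its row and column sums are at most 1. By the substochastic form of the Birkhoff–von Neumann theorem, every nonnegative matrix with this property is the matrix of edge probabilities of a random partial matching. Draw such a matching, independently for each $z$ and independently of $Y$.

Order the symbols of $[L]$ by placing the matched ones first, in increasing order of their columns. Let $g_z(c)$ be the rank of $c$. If $c$ is matched to $j$, then $g_z(c)\le j$. For all other prefixes $z$, let $g_z$ be the identity. Define

$$g(e)^i=g_{(e^1,\dots,e^{i-1})}(e^i).$$

The map $g$ is a bijection of $E$ that preserves $\operatorname{fd}$. Hence $A=(g^{-1}(y_1),\dots,g^{-1}(y_K))$ belongs to $F(\chi)$, and $\mathbb P(e\in A)\ge\mathbb E\,\pi(g(e))$.

*The inclusion probability.* Fix $e\in S$. Let $n_i$ count the members of $S$ that agree with $e$ in the first $i$ coordinates, so $n_0=K$ and $n_M=1$. Put $b_i=\lfloor n_{i-1}/n_i\rfloor$. Then $2^{-M}K\le\prod_ib_i\le K$.

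For $y\in\prod_i[b_i]$, consider the event that, for every $i$, the symbol $e^i$ is matched to column $y^i$ at the prefix $(e^1,\dots,e^{i-1})$. Its probability is $\prod_in_i/n_{i-1}=1/K$. On this event $g(e)\le y$ coordinatewise, so $\pi(g(e))\ge\pi(y)$. The events for different $y$ are disjoint, and summing over $y$ completes the proof. ■

**Lemma 9** *Let $h_0=\ln(\ell^d/d!)$. If $h_0\ge M\ln2$, then*

$$\rho\ge\left(\frac{h_0-M\ln2}{\min\{\ell+dh_0,\ 2\ell+2h_0\}}\right)^d.$$

**Proof** Consider the bounded, downward closed region

$$\Omega=\Big\{z\in(0,\infty)^M:\ \prod_iz_i\le K\exp(-h_0),\quad\prod_i\max\{z_i,1\}\le K\Big\}.$$

Substitute $s_i=\ln z_i$ and $h=\ell-\sum_{i=1}^Ms_i$. The volume element becomes $K\exp(-h)\,ds_1\cdots ds_d\,dh$. The first constraint becomes $h\ge h_0$. In terms of positive and negative parts, the second becomes $\sum_is_i^+\le\ell$, or equivalently $\sum_is_i^-\le h$.

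For $h\ge h_0$, let $V(h)$ be the volume of the slice at $h$ in the coordinates $s_1,\dots,s_d$. The slice contains the simplex $\{s_1,\dots,s_d\ge0,\ \sum_{i\le d}s_i\le\ell\}$, on which $s_M\ge-h$. Throughout the slice, the $M$ numbers $s_i+h$ are nonnegative with sum $\ell+dh$, and $\sum_i|s_i|\le\ell+h$. The volume formulas for simplices and cross-polytopes give

$$\frac{\ell^d}{d!}\le V(h)\le\frac{\min\{\ell+dh,\ 2\ell+2h\}^d}{d!}.\tag{1}$$

The left inequality implies $\operatorname{vol}\Omega\ge K$. Therefore

$$\pi(y)=\frac K{\operatorname{vol}\Omega}\operatorname{vol}\Big(\Omega\cap\prod_i(y^i-1,y^i]\Big)$$

takes values in $[0,1]$. It sums to $K$, and it is nonincreasing because $\Omega$ is downward closed. Lemma 8 gives

$$\rho\ge\min_b\frac{\operatorname{vol}(\Omega\cap B_b)}{\operatorname{vol}\Omega},\qquad B_b=\prod_i(0,b_i].$$

Inside $B_b$, the second constraint of $\Omega$ holds automatically. The slice of $B_b$ at $h$ is described by the nonnegative numbers $\ln b_i-s_i$, whose sum is fixed and at least $h-M\ln2$. Its volume is thus at least $(h-M\ln2)^d/d!$. The ratio of this quantity to the right side of (1) increases with $h$. Bounding it by its value at $h_0$ and integrating proves the lemma. ■

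**Proof (Theorem 4, lower bounds)** For fixed $M$ we have $h_0\sim d\ln\ell$, so Lemma 9 gives (a).

For (b), the standard bounds on $d!$ give $d\ln\kappa\le h_0\le d(1+\ln\kappa)\le\ell$. If $\kappa\ge16$, then $M\ln2\le d\ln4\le\frac d2\ln\kappa$. The numerator in Lemma 9 is then at least $\frac d2\ln\kappa$, and the denominator is at most $4\ell$. The bound $\rho\ge1/K$ holds with any chart, because permuting each player's symbols can put a uniformly random member of $S$ on top.

For (c), let $\chi$ be a uniformly random injection from the pairs of positions into $[M]$. Independently draw a uniform ordered pair $(e,e')$ of distinct members of $S$. With probability $\binom K2/M$, player $\operatorname{fd}(e,e')$ is assigned a pair of positions. In that case put $e$ and $e'$ there, and otherwise put $e$ first. Each player fills the remaining positions with distinct unused symbols, which is possible because $L\ge K$. The ranking lies in $F(\chi)$, and each member of $S$ appears with probability at least $\frac1K\big(1+\binom K2/M\big)$. ■

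### 4.3 Limits of All Charts

Given a chart, let $G_i$ be the graph on $[K]$ formed by the pairs assigned to player $i$. For $a\in\mathbb N^M$, call $X\subseteq[K]$ *$a$-colourable* if each induced graph $G_i[X]$ has a proper colouring with $a_i$ colours. Any two positions are adjacent in some $G_i$, so their vectors of colours differ. Consequently,

$$X\text{ is }a\text{-colourable}\quad\Longrightarrow\quad|X|\le\prod_ia_i.\tag{2}$$

**Lemma 10** *Let $\mathcal B\subseteq[L]^M$ consist of $m$ vectors, each with coordinate product $n\le K$. There are a chart and $a$-colourable sets $X_a$, for $a\in\mathcal B$, such that*

$$\rho nm\le\sum_{a\in\mathcal B}|X_a|\le K+\sum_{\{a,b\}\subseteq\mathcal B,\ a\ne b}\ \prod_i\min\{a_i,b_i\}.\tag{3}$$

**Proof** Let $X_a$ be a largest $a$-colourable set. In a ranking from $F(\chi)$, the positions that display members of $\prod_i[a_i]$ form an $a$-colourable set, with the players' lists as colourings. Apply Definition 2 to a $K$-set containing this box. This gives $\mathbb E_\mu|X_a|\ge\rho n$ for an optimal $\mu$. Summing over $a$ shows that some chart satisfies the first inequality.

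The set $X_a\cap X_b$ is $\min\{a,b\}$-colourable, with the minimum taken coordinatewise. The second inequality follows from (2) and Bonferroni's inequality. ■

**Proof (Theorem 4, upper bounds)**

*Part (a).* To obtain the leading constant, we use intersections of many sets at once. Put

$$J=\lfloor\log_2(K/\ell)\rfloor,\qquad q=\lfloor K/2^J\rfloor,\qquad n=q2^J=(1-o(1))K,\qquad\beta(h)=\binom{h+d}d.$$

For $\theta\in\mathbb Z_{\ge0}^M$, let $|\theta|$ be its coordinate sum, and let $a(\theta)=(q2^{\theta_1},2^{\theta_2},\dots,2^{\theta_M})$. Apply Lemma 10 to the $\beta(J)$ vectors $a(\theta)$ with $|\theta|=J$, and call the resulting sets $X_\theta$.

For a position in at least one of these sets, define its *type* as the coordinatewise minimum of all $\theta$ for which $X_\theta$ contains it. Fix a type $\phi$ with $|\phi|=J-h$, and let $V_\phi$ be the set of positions of that type. Exactly $\beta(h)$ of our vectors satisfy $\theta\ge\phi$, so each position in $V_\phi$ belongs to at most $\beta(h)$ sets.

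For each $i$, the set $V_\phi$ is covered by those $X_\theta$ with $\theta\ge\phi$ and $\theta_i=\phi_i$. Using disjoint palettes for these sets colours $G_i[V_\phi]$ with at most $\beta(h)a_i(\phi)$ colours. By (2),

$$|V_\phi|\le\beta(h)^M\,n2^{-h}.$$

For each $h$ there are at most $\beta(J-h)\le\beta(J)$ types. Count $\sum_\theta|X_\theta|$ by positions, and separate those with $h\le H$ from the rest. After division by $n\beta(J)$, this gives

$$\rho\le\frac Kn\cdot\frac{\beta(H)}{\beta(J)}+\sum_{h>H}\beta(h)^{M+1}2^{-h}.$$

Fix $\epsilon>0$ and take $H=\lceil(1+\epsilon)d\log_2J\rceil$. The sum is $O(H^{d(M+1)}2^{-H})=o(J^{-d})$. The first term is $(1+o(1))(H/J)^d$, and $H/J\sim(1+\epsilon)d\ln\ell/\ell$. Letting $\epsilon\to0$ proves (a).

*Part (b).* Suppose $\kappa\ge16$. Now put $J=\lfloor\log_2K\rfloor\ge\ell$, $n=2^J$, $a(\theta)=(2^{\theta_i})_i$ and $H=\lceil2d\log_2\kappa\rceil$. Among the vectors with $|\theta|=J$, choose a maximal family whose pairwise distances $\|\theta-\theta'\|_1$ exceed $2H$.

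Each vector is determined by its first $d$ coordinates, so a ball of radius $2H$ contains at most $2^d\beta(2H)$ of them. Since $2H+d\le7d\ln\kappa$, the family has size at least

$$\frac{\beta(J)}{2^d\beta(2H)}\ge\left(\frac J{2(2H+d)}\right)^d\ge x:=\left(\frac\kappa{14\ln\kappa}\right)^d.$$

If $x\le1$, the claim is trivial. Otherwise keep $m=\lceil x\rceil\le\kappa^d$ members. Each pair contributes $n2^{-\|\theta-\theta'\|_1/2}\le n\kappa^{-2d}$ to (3). Hence

$$\rho\le\frac2m+\frac m{2\kappa^{2d}}\le\frac3x\le\left(\frac{42\ln\kappa}\kappa\right)^d.$$

If $\kappa\le1000$, let $d'=\lfloor\ell/1000\rfloor\le d$. The case $d'=0$ is trivial. Otherwise repeat the argument with boxes whose sides equal 1 beyond coordinate $d'+1$. This replaces $\kappa$ by $\ell/d'\ge1000$, and gives $\rho\le\exp(-d')\le3K^{-1/1000}$.

*Part (c).* Apply Lemma 10 to the $M$ vectors with one coordinate equal to $K$ and the others equal to 1. The $i$-th set $X_i$ is a clique of $G_i$. Since these graphs are edge-disjoint,

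$$\sum_i(|X_i|-1)\le\sum_i\binom{|X_i|}2\le\binom K2.$$

Thus $\rho KM\le M+\binom K2$. ■

### 4.4 Analysis of `mCascadeDistinct`

Condition on $\mathcal F$. Let $\mathcal G$ be the event that, in every completed block, every player's reading is within $\varepsilon_s$ of the attraction probability of the item actually on top, where $s$ is the block's scale. That item is determined at the start of the block. Hoeffding's inequality and a union bound give

$$\mathbb P(\mathcal G^c)\le2MT\exp(-2\lambda)\le\delta.$$

Let $D=\max w-\min w$. Let $\sigma$ be the smallest final value of any $\sigma_i$, possibly $\infty$. The *loss* of a ranking $A$ is $\max_{A'\in\mathcal F}f(A',w)-f(A,w)$.

**Lemma 11** *On $\mathcal G$, all players have the same active set at all times, and it contains a best member of $\mathcal F$. After each completed phase $p\ge\sigma+2$, all active rankings have loss at most $8K\varepsilon_p$.*

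**Proof** *Calibration.* In blocks of scale at most $\sigma+1$, every instruction to probe is followed. If $\sigma<\infty$, the test passed in phase $\sigma$ implies $D\ge(8M-2)\varepsilon_\sigma$. Every player's calibration values in phase $\sigma+1$ then have range at least $(16M-6)\varepsilon_{\sigma+1}\ge8M\varepsilon_{\sigma+1}$. So every finite $\sigma_i$ lies in $\{\sigma,\sigma+1\}$, and all are finite once that calibration ends.

*Decoding.* A listener $i$ uses scale $\sigma_i\le\sigma+1$, at which everyone probes. Its reading is within $2\varepsilon_{\sigma_i}$ of the calibration value of the displayed item. The two candidate values are more than $4\varepsilon_{\sigma_i}$ apart, so every decoded bit is correct.

*A speaker heard by all.* Suppose $\sigma<\infty$. Move from a best joint item to a worst one by changing one coordinate at a time. Some step, say in coordinate $j^*$, changes $w$ by at least $D/M\ge7\varepsilon_\sigma$. Player $i$'s calibration values for this pair differ by at least $5\varepsilon_{\sigma_i}$. Hence every other player hears $j^*$ as soon as its $\sigma_i$ is finite.

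*Induction over phases.* Suppose that phase $p$ starts with a common active set containing a best ranking. Step 2 is then coordinated. Each player's vector satisfies $|\varepsilon_pv(e)-w(e)|\le2\varepsilon_p$ on all items of active rankings. Any two players' vectors differ by at most 2 in each entry, so a listener recovers the speaker's vector exactly from its residues. Every message held during Step 3 is therefore the initial message of some player.

If all initial flags are 0, nobody eliminates. Otherwise $\sigma<p$, so all $\sigma_i$ are finite. After $j^*$ speaks, everyone holds the same message, and later speakers repeat it. In both cases the players perform the same update.

For an active ranking, $|f(A,\varepsilon_pv)-f(A,w)|\le2K\varepsilon_p$. An elimination therefore retains a best ranking and leaves only rankings of loss at most $8K\varepsilon_p$. When $p\ge\sigma+2$, all flags are 1, so elimination takes place. ■

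**Proof (Theorems 3(b) and 5(b))**

*Safety.* In exact mode, every submitted list obeys $\chi$ before rotation, and the rotation is fixed by the schedule. The displayed ranking is thus a rotation of a member of $F(\chi)$, even outside $\mathcal G$.

In tolerant mode, a single probing player rules out a repetition, since its entries are distinct. If nobody probes, then on $\mathcal G$ everyone plays the same rotation of the same active ranking. So repetitions have probability at most $\delta$.

*Loss per block.* Work on $\mathcal G$. Let $P$ be the last phase begun, and let $\tau=\min\{\sigma,P\}$. Then $D\le18M\varepsilon_\tau$. This is trivial for $\tau=1$. For $\tau>1$, nobody passed the test in phase $\tau-1$, so $D\le(8M+2)\varepsilon_{\tau-1}$.

A block of scale $s\le\sigma+2$ has $s\le\tau+2$. Its ranking has no repetition, so its loss per round is at most $KD\le72KM\varepsilon_s$.

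A block of scale $s\ge\sigma+3$ lies in a phase $p\ge s$, and nobody probes in it. By Lemma 11, its loss per round is at most $8K\varepsilon_{p-1}\le16K\varepsilon_s$. In both cases, the total loss of the block is at most $72KM\lambda2^s$.

*Summation.* Since $M(L-1)\le N$ and $N\ge4$, each phase contains at most

$$N+NK+M(3N+1)N(L-1)/2\le2N^3$$

blocks of any one scale. The total loss is at most

$$144KMN^3\lambda\sum_{p\le P}\sum_{s\le p}2^s\le576KMN^3\lambda2^P.$$

If $P\ge2$, the completed calibration in phase $P-1$ gives $T\ge N\lambda4^{P-1}\ge\lambda4^P$, so $\lambda2^P\le\sqrt{\lambda T}$. If $P=1$, then $T\le8N^3\lambda$, and the loss is at most $T\le\sqrt{8N^3\lambda T}$. The event $\mathcal G^c$ contributes at most $\delta T\le1$. The expected total loss is therefore at most $600KMN^3\sqrt{\lambda T}$, which proves Theorem 5(b).

*The benchmark in exact mode.* Let $S=\{e_1,\dots,e_K\}$ be an optimal set of items, and take $(\chi,A)$ from Definition 2. Splitting according to the first attractive member of $S$ gives

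$$f(A,w)\ge\sum_{k=1}^K\mathbb 1\{e_k\in A\}\,w(e_k)\prod_{l<k}(1-w(e_l)).$$

Taking expectations yields $\mathbb E_\chi\max_{A\in F(\chi)}f(A,w)\ge\rho f^*(w)$. This proves Theorem 3(b). ■

### 4.5 The Cost of Rare Repetitions

We combine the players' histories from two instances, in a quantitative version of Lemma 7.

**Proof (Theorem 5(a))** Put $u=1/(2K)$ and $\gamma=\min\{1,\sqrt{\ln(1/\delta)/(32MT)}\}$. For $j=1,2$, let

$$S_j=\{e\in E:\ e^j\in[K],\ e^i=1\text{ for all }i\ne j\}.$$

Let $w_j$ equal $u(1+\gamma)$ on $S_j$ and $u$ elsewhere, and let $w_0\equiv u$. Under $w_j$ with $j\in\{1,2\}$, any ranking that is not an ordering of $S_j$ has regret at least $(1-1/K)^{K-1}u\gamma\ge\gamma/(6K)$.

Suppose the regret is below $\gamma T/(24K)$ under both $w_1$ and $w_2$. Then some round $t$ satisfies

$$\sum_{j=1}^2\mathbb P_{w_j}(A_t\text{ is not an ordering of }S_j)<\tfrac12.\tag{4}$$

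A *transcript* consists of the seed and all click histories, and it determines every ranking. Let $\nu$ be the click distribution of $K$ distinct items with attraction probability $u$. For $j=0,1,2$, let $P_j$ be the transcript law under $w_j$ in a modified game: whenever a repetition is displayed, the clicks are drawn independently from $\nu$.

The two games coincide until the first repetition. So $P_j$ is within total variation distance $\delta$ of the true law, and $P_j(\text{repetition})\le\delta$. Under $P_0$, all clicks are independent with law $\nu$, and independent of the seed.

On a ranking without repetition, a click is a function of $K$ independent Bernoulli variables. The chain rule and the inequality $\operatorname{kl}(a,b)\le(a-b)^2/(b(1-b))$ give, for $j=1,2$ and every seed,

$$\operatorname{KL}\big(P_j(\cdot\mid\omega)\,\|\,P_0(\cdot\mid\omega)\big)\le MTK\frac{u\gamma^2}{1-u}\le MT\gamma^2.$$

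Define a hybrid law $Q$ as follows. Draw $\omega$. Draw player 1's history from its marginal under $P_2(\cdot\mid\omega)$. Independently, draw the other histories from their joint marginal under $P_1(\cdot\mid\omega)$. Since $P_0(\cdot\mid\omega)$ is a product law, additivity and data processing give

$$\operatorname{KL}(Q\,\|\,P_0)\le2MT\gamma^2\le\tfrac1{16}\ln(1/\delta).\tag{5}$$

In an ordering of $S_2$, player 1 submits $(1,\dots,1)$. In an ordering of $S_1$, all the other players do. Each list depends only on the seed and its owner's history. By (4), under $Q$ all players submit $(1,\dots,1)$ in round $t$ with probability at least $1/2-2\delta\ge1/4$.

A repetition thus has probability at least $1/4$ under $Q$ and at most $\delta$ under $P_0$. Data processing and $\delta\le2^{-6}$ give

$$\operatorname{KL}(Q\,\|\,P_0)\ge\tfrac14\ln(1/\delta)-\ln2\ge\tfrac1{12}\ln(1/\delta),$$

which contradicts (5). ■

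## 5 Examples

The loss is already substantial for short lists. With two positions, Theorem 4(c) gives $\rho=(M+1)/(2M)$, so two players can guarantee exactly three quarters of the optimal clicks. With $K=M=3$ and $L\ge3$, the fraction is exactly two thirds.

The experiments of Guo et al. (2025) use $L=5$, $K=10$ and $M=4$. Applying (3) to the vectors $(5,2,1,1)$ and $(1,1,5,2)$ gives $20\rho\le11$. At these parameters, no repetition-free protocol for Problem C can guarantee more than 55% of the optimal clicks, however long it runs.

## 6 Conclusion

With hidden actions and private clicks, a team that never shows a duplicate must divide responsibility for the list without using any feedback. We characterized the resulting fraction of clicks, found its sharp asymptotics for every fixed team size, and gave an algorithm that attains it. We also determined the regret when duplicates are merely required to be rare.

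Two questions remain. For $\log K\ll M\ll K^2$, our bounds show that $\rho$ is polynomially small in $K$ but do not determine the exponent. We have also not optimized the algorithm's running time or the dependence of its regret on the number of joint items.

## References

P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

P. Berman, J. A. Garay, and K. J. Perry. Towards optimal distributed consensus. In *FOCS*, 1989.

E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *NeurIPS*, 2019.

S. Bubeck and T. Budzinski. Coordination without communication: Optimal regret in two players multi-armed bandits. In *COLT*, 2020.

S. Bubeck, T. Budzinski, and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. In *COLT*, 2021.

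W. Chang, M. Jafarnia-Jahromi, and R. Jain. Online learning for cooperative multi-player multi-armed bandits. In *CDC*, 2022.

W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, and P. Parys. Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games. In *SODA*, 2019.

P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, and D. Alistarh. New bounds for distributed mean estimation and variance reduction. In *ICLR*, 2021.

K. Guo, L. Jiang, L. Chan, S. Yi, and W. Chang. Coordinating for clicks: Learning in multi-agent information asymmetric cascading bandits. Manuscript, 2025.

B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. In *ICML*, 2015.

K. Nguyen, R. Parada, and W. Chang. Improved multiplayer bandit algorithm for Bernoulli rewards. arXiv:2609.26213, 2026.

E. A. Nordhaus and J. W. Gaddum. On complementary graphs. *American Mathematical Monthly*, 63:175–177, 1956.

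A. Pacchiano, P. Bartlett, and M. I. Jordan. An instance-dependent analysis for the cooperative multi-player multi-armed bandit. In *ALT*, 2023.

D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant. Minimax regret for cascading bandits. In *NeurIPS*, 2022.

A. Wang, C. Shih, and W. Chang. DCM bandits: Multiplayer information asymmetric cascading bandits for multiple clicks. arXiv:2608.11873, 2026.

L. Xu, K. Bi, and W. Chang. Decentralized multi-player Q-learning in episodic Markov decision processes with information asymmetry. arXiv:2608.12753, 2026.

A. C.-C. Yao. Some complexity questions related to distributive computing. In *STOC*, 1979.
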